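# Graph-Independent Convergence Rate of the Last Iterate of a Stochastic Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex problems whose objective is a smooth expected loss plus one nonsmooth penalty for each edge of a weighted graph with $N$ nodes and $m$ edges. The penalties are available only through their individual proximal operators. Known last-iterate rates grow with $m$ times the largest edge weight. We show that, on every graph, this factor can be replaced by the total variation $V_*$ of the solution. For the network Lasso, $V_*$ is the value of the regularizer at the optimum. Assuming finite gradient variance only at the solution, we obtain the last-iterate rate $O(LD_*^2/T+\sigma_*D_*/\sqrt T)+\widetilde O(V_*/T)$. With sampled edges, the regularizer's share of the error falls below $\varepsilon$ after $\widetilde O(m+\sqrt{mN}\,V_*/\varepsilon)$ proximal calls. We prove a matching lower bound for zero-respecting methods.

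## 1 Introduction

In graph-guided learning, each node $i$ of a graph holds a model $x_i\in\mathbb R^d$, and penalties on the edges pull neighboring models together. The resulting problem is

$$
\min_{x\in(\mathbb R^d)^N}\ h(x):=f(x)+g(x),\qquad g(x)=\sum_{e=(i,j)}\phi_e(x_i-x_j).\tag{1.1}
$$

Here $f=\mathbb E f_\xi$ is a smooth convex loss, and $\phi_e$ is convex and $w_e$-Lipschitz. The main example is the *network Lasso* (Hallac et al., 2015), in which $g$ is the weighted total variation

$$
\mathrm{TV}(x)=\sum_{e=(i,j)}w_e\|x_i-x_j\|.
$$

The proximal operator of one $\phi_e$ is typically explicit, while that of $g$ is itself a large optimization problem. For this reason the randomized incremental proximal method, RIPM (Bertsekas, 2011), and BlockProx (Lin et al., 2025) work with sampled edges.

Vaidyan, Friedlander and Alacaoglu (2026) proved last-iterate rates for both methods without a bounded variance assumption. The leading part of their bound for RIPM is

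$$
\frac1{\sqrt T}\Big[LD_*^2+\frac{\mathbb E\|\nabla f_\xi(x^*)\|^2+m^2L_g^2}{L}\,\ln T\Big],\qquad L_g\asymp\max_e w_e,\tag{1.2}
$$

where $L$ is the smoothness constant and $D_*$ is the initial distance to a solution $x^*$. The term $m^2L_g^2$ is absent from their bound for proximal SGD, which uses $\operatorname{prox}_g$. It is largest for big, strongly coupled networks. We ask whether a method with edgewise access has to pay it.

**A simple example.** Take a path with an even number $N$ of nodes, $d=1$, and

$$
h(x)=\frac12\sum_{i\le N/2}x_i^2+\frac12\sum_{i>N/2}(x_i-1)^2+\frac N8\sum_{i<N}|x_{i+1}-x_i|.\tag{1.3}
$$

The solution has two clusters, with values $1/4$ and $3/4$. Starting from zero, the initial gap, $LD_*^2$ and $g(x^*)$ are all of order $N$, but $m^2L_g^2$ is of order $N^4$. The methods really are slow here: with any step sizes, RIPM and BlockProx need $\Omega(N^2)$ iterations to bring the gap below $N/128$ (Proposition 4.6). The method of this paper needs $\operatorname{polylog}N$ iterations, each of cost $O(N)$.

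This paper makes the following contributions.

- For a general sum of Lipschitz terms, we give a momentum method with explicit updates in which every block samples its own term. Its last-iterate rate depends on a weighted $\ell_1$ norm of the solution (Theorem 3.1).
- For (1.1) on any weighted graph, we remove $m^2L_g^2$ and the logarithm from the $1/\sqrt T$ term in (1.2). The regularizer contributes only $\widetilde O(V_*/T)$, where $V_*=\mathrm{TV}(x^*-x^0)$ (Theorem 4.1).
- With sampling, the regularizer costs $\widetilde O(m+\sqrt{mN}\,V_*/\varepsilon)$ proximal calls. This is optimal up to logarithms among zero-respecting methods, at every edge density, once the budget is at least $m$ (Theorem 4.5).
- For strongly convex nonnegative losses, we obtain $(1+\varepsilon)$-approximations of the network Lasso. For convex clustering with arbitrary weights, this takes $\widetilde O\big(d(m+\sqrt{mN}/\varepsilon)\big)$ operations after preprocessing the graph (Corollary 4.4).

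**A note on presentation.** The convergence analysis does not use the graph, so Section 3 gives it for a general template. Section 4 brings (1.1) into that template by an orthogonal change of variables. Complete proofs are in the appendices.

## 2 Problem setting and main assumptions

Besides (1.1), we consider the template

$$
\min_{x\in(\mathbb R^d)^N}\ h(x):=f(x)+\sum_{e=1}^m g_e(A_ex),\qquad A_ex=\sum_{k=1}^N a_{ek}x_k,\quad a_{ek}\in\mathbb R.\tag{2.1}
$$

**Assumption 1 (Standing assumptions).**

1. The function $h$ has a minimizer $x^*$, with value $h^*$.
2. We have $f=\mathbb Ef_\xi$ and $\nabla f=\mathbb E\nabla f_\xi$, where each $f_\xi$ is convex with $L$-Lipschitz gradient. We can draw $\xi$ i.i.d.
3. The quantity $\sigma_*^2:=\mathbb E\|\nabla f_\xi(x^*)-\nabla f(x^*)\|^2$ is finite.

**Assumption 2 (Template regularizer).** In (2.1), each $g_e:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and no row of $(a_{ek})$ is zero.

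**Assumption 3 (Graph-guided regularizer).** In (1.1), the graph is connected, $N\ge2$, and each $\phi_e:\mathbb R^d\to\mathbb R$ is convex and $w_e$-Lipschitz with $w_e>0$.

The loss need not be separable across nodes, and the domain is unbounded.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Superscripts index iterations and subscripts index blocks. We put $D_*=\|x^*-x^0\|$ and
$$\mathcal D_F(u',u)=F(u')-F(u)-\langle\nabla F(u),u'-u\rangle.$$
A *proximal call* evaluates the proximal operator of a positive multiple of one penalty at one point. A *minibatch gradient* averages $b$ fresh samples, and $b=\infty$ stands for the exact gradient. For (2.1), define

$$
\gamma_k=\sum_e|a_{ek}|,\qquad \pi_{ek}=\frac{|a_{ek}|}{\gamma_k},\qquad \|x\|_\gamma=\sum_k\gamma_k\|x_k\|.
$$

If $\gamma_k=0$, let $(\pi_{ek})_e$ be the point mass at $e=1$. In all cases $\sum_e\pi_{ek}=1$ and $|a_{ek}|=\gamma_k\pi_{ek}$.

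### 2.1 Smoothing controlled by the momentum

We first motivate the method. A proximal call gives the gradient of the Moreau envelope $g_e^{\mu}$. This envelope has curvature at most $1/\mu$ and differs from $g_e$ by at most $\mu/2$. A target accuracy therefore imposes a budget on $\sum_e\mu_e$.

Classical smoothing (Nesterov, 2005) divides this budget in advance. It would be better to spend it on the terms whose blocks have far to travel, but we do not know which blocks these are.

We let the method find them. Each block carries a momentum $p_k$ with kinetic energy $H_k(p_k)$, and it distributes this energy to the terms, in proportions $\pi_{ek}$, as smoothing. Changing $\mu_e$ during the run normally creates errors that do not telescope. We avoid them by treating the smoothed objective plus the kinetic energy as a single convex Hamiltonian. The dependence of $\mu_e$ on $p$ then multiplies each velocity by a factor in $[1/2,1]$, and this factor cancels the errors to first order.

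### 2.2 Related work

Table 1 compares the number of proximal calls due to the regularizer, on a regular graph with equal weights $w$. It uses $U_*=mwD_*/\sqrt N$. The Cauchy–Schwarz inequality gives $V_*\le2U_*$. The ratio $U_*/V_*$ is of order $N$ for a two-cluster solution on a cycle, and it is unbounded as the solution approaches consensus.

| Method | Proximal calls, up to logarithms | Sampled edges |
|---|---|---|
| RIPM with tuned step (Vaidyan et al., 2026) | $NU_*^2/\varepsilon^2$ | yes |
| Primal-dual (Chambolle and Pock, 2011) | $mU_*/\varepsilon$ | no |
| Smoothing with variance reduction (Woodworth and Srebro, 2016) | $m+\sqrt{mN}\,U_*/\varepsilon$ | yes |
| Section 4 | $m+\sqrt{mN}\,V_*/\varepsilon$ | yes |

*Table 1: Comparison of related results. The last row holds on every weighted graph.*

#### 2.2.1 Stochastic proximal world

Garrigos et al. (2025) and Attia et al. (2025) proved last-iterate rates for SGD under componentwise convexity and smoothness. Vaidyan et al. (2026) extended these rates to proximal methods. Condat and Richtárik (2026) give exact last-iterate bounds for proximal SGD, which requires $\operatorname{prox}_g$. For $g=0$, Woodworth and Srebro (2021) analyzed minibatch acceleration with variance controlled at the solution.

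We borrow several ideas from this literature. Letting each block sample its own term comes from BlockProx. The pull toward a snapshot, followed by a sampled correction, is due to Alacaoglu and Malitsky (2022). Hamiltonians built from the perspective of the objective appear in Diakonikolas and Jordan (2021), and the hyperbolic cosine as a dual mirror map in Ghai et al. (2020).

#### 2.2.2 Network flow world

The closest ideas come from approximate maximum flow. Sherman (2013) preconditioned first-order methods with congestion approximators, such as the cut hierarchies of Räcke (2002). Sherman (2017) reached a $1/\varepsilon$ dependence through *area convexity*, which weights the squared dual variables by the primal ones; see also Jambulapati and Tian (2023). Our coupling of smoothing and momentum is a version of that idea. Sidford and Tian (2018) obtained time $\widetilde O(m+\sqrt{mN}/\varepsilon)$ for undirected maximum flow.

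These works treat explicit bilinear problems on bounded domains. We allow arbitrary convex Lipschitz vector penalties given by oracles, together with a stochastic loss.

For explicitly given separable objectives, flow techniques also yield fast total variation minimization (Chin et al., 2013; Kyng et al., 2019) and almost-linear-time solvers for convex and multicommodity flows (Chen et al., 2022; 2025). We claim no improvement on them in the scalar, high-accuracy regime.

Haar bases on hierarchical partitions are a standard tool (Gavish et al., 2010; Sharpnack et al., 2013). We prove the estimate that we need in Appendix B.1.

## 3 A momentum incremental proximal method

This section treats (2.1), started at $x^0=0$.

### 3.1 Statement of the result

Fix a horizon $T\ge1$, an integer epoch length $K\ge2$, a batch size $b$, and numbers $\tau,\delta>0$. Put

$$
\eta=\frac1{14\sqrt K},\qquad \eta_t=\frac{\eta\,(t+1)}T,\qquad \omega=\frac\tau\eta,\qquad \beta=\frac\delta N .
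$$

The kinetic energy of block $k$ is $H_k(p_k)=\kappa_k(\|p_k\|)$, where

$$
\kappa_k''=\min\{\omega,\ \kappa_k/\gamma_k^2\},\qquad \kappa_k(0)=\beta,\qquad\kappa_k'(0)=0 .
$$

Thus $\kappa_k(r)=\beta\cosh(r/\gamma_k)$ as long as the second derivative is below $\omega$, and $\kappa_k$ is quadratic afterwards. If $\gamma_k=0$, it is quadratic throughout.

A *state* is a triple $z=(\lambda,s,p)$ with $\lambda>0$ and $s,p\in(\mathbb R^d)^N$. Its *iterate* is $x=s/\lambda$. Define

$$
\rho_e(p)=\sum_k\pi_{ek}H_k(p_k),\qquad \mu_e=\frac{\rho_e(p)}\lambda,\qquad y_e(z)=\frac{A_ex-\operatorname{prox}_{\mu_eg_e}(A_ex)}{\mu_e}.
$$

Then $\|y_e(z)\|\le1$. Also let $c(y)=1-\frac12\|y\|^2$.

**Algorithm (MIPM).** Start from $z^0=(\eta_0,0,0)$. For $t=0,\dots,T-1$, perform three steps.

1. *Snapshot.* If $K$ divides $t$, set $\tilde z=z^t$ and $\tilde y_e=y_e(\tilde z)$. Compute $A^\top\tilde y$ and $\tilde c_k=\sum_e\pi_{ek}c(\tilde y_e)$.
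2. *Prediction.* Let $(\bar\lambda,\bar s,\bar p)=(1-\frac1K)z^t+\frac1K\tilde z$, and let $v^t$ be a minibatch gradient at $x^t$. Define $z=(\lambda,s,p)$ by
$$
\lambda=\bar\lambda+\eta_t,\qquad p=\bar p-\eta_t(v^t+A^\top\tilde y),\qquad s_k=\bar s_k+\eta_t\tilde c_k\nabla H_k(p_k).
$$
3. *Correction.* Let $v$ be a minibatch gradient at $x=s/\lambda$, and set $\lambda^{t+1}=\lambda$. Each block $k$ independently draws a term $e=e_k$ with probability $\pi_{ek}$ and sets
$$
\begin{aligned}
s_k^{t+1}&=s_k+\eta_t\big(c(y_e(z))-c(\tilde y_e)\big)\nabla H_k(p_k),\\
p_k^{t+1}&=p_k-\eta_t(v-v^t)_k-\eta_t\gamma_k\operatorname{sign}(a_{ek})\big(y_e(z)-\tilde y_e\big).
\end{aligned}
$$

The output is $x^T=s^T/\lambda^T$, the point at which the next gradient would be taken. The vectors $\tilde y_e$ need not be stored, since each can be recomputed from $\tilde z$ with one call. For $W\ge0$, write

$$
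\Phi_\delta(W)=\delta+W+W\ln(1+4NW/\delta).
$$

**Theorem 3.1 (Last-iterate convergence).** *Let Assumptions 1 and 2 hold, and let $\tau\le\min\{b,T/K\}/(336L)$. Then MIPM satisfies*

$$
\mathbb E[h(x^T)-h^*]\le\frac{20D_*^2}{\tau T}+\frac{460\,\tau\sigma_*^2}{b}+\frac{270\sqrt K}{T}\,\Phi_\delta(\|x^*\|_\gamma).
$$

*It uses $2bT$ stochastic gradients and at most $2NT+m\lceil T/K\rceil$ proximal calls.*

The method does not need to know $\|x^*\|_\gamma$. A small $\delta$ costs only a logarithm, so $\delta$ can be set to the target accuracy or below.

### 3.2 Proof setup

The proof follows one convex function of the state,

$$
\Gamma(z)=\lambda\Big[f(x)+\sum_eg_e^{\mu_e}(A_ex)\Big]+\sum_kH_k(p_k).
$$

By the dual formula for the Moreau envelope and the identity $\sum_e\rho_e=\sum_kH_k$,

$$
\Gamma(z)=\lambda f(s/\lambda)+\sum_e\max_y\ell_e(z,y),\qquad \ell_e(z,y)=\langle y,A_es\rangle-\lambda g_e^*(y)+c(y)\rho_e(p).\tag{3.1}
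$$

The maximizer is $y_e(z)$. The domain of $g_e^*$ lies in the unit ball, on which $c$ is $1$-Lipschitz and takes values in $[1/2,1]$. Hence $\ell_e$ is convex in $z$ and $\rho_e(p)$-strongly concave in $y$.

Define the energy

$$
\mathcal E(z)=\Gamma(z)-\lambda h^*-\langle p,x^*\rangle+R,\qquad R=\sum_k\sup_{p_k}\big\{\langle p_k,x_k^*\rangle-\tfrac12H_k(p_k)\big\}.
$$

Choosing $y\in\partial g_e(A_ex)$ in (3.1) gives $\Gamma(z)\ge\lambda h(x)+\frac12\sum_kH_k(p_k)$. Therefore

$$
\mathcal E(z)\ge\lambda\,(h(x)-h^*)\ge0.\tag{3.2}
$$

#### 3.2.1 One-iteration analysis

**Lemma 3.2 (Per-iteration progress).** *Under the hypotheses of Theorem 3.1, for $0\le t<T$,*

$$
\mathbb E\,\mathcal E(z^{t+1})\le\Big(1-\frac1K+\frac1T\Big)\mathbb E\,\mathcal E(z^t)+\frac1K\,\mathbb E\,\mathcal E(\tilde z)+\frac{24\,\tau\eta\sigma_*^2}{b}.
$$

The sampled terms leave no residual in this inequality. The second-order error of the correction has a part proportional to $\sum_e\rho_e(p)\|y_e(z)-\tilde y_e\|^2$, and the pull toward the snapshot removes at least that much energy. The proof is in Appendix A.2.

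#### 3.2.2 Last-iterate reduction

Lemma 3.2 bounds the expected energy at every time. The mass $\lambda^T$ is deterministic and at least $\eta T/7$. Hence (3.2) turns the energy bound into a bound at $x^T$. Appendix A.3 gives the details.

## 4 Graph-guided regularizers

Applied in the node coordinates, Theorem 3.1 would charge each $\|x_i^*\|$ its full weighted degree. We apply it in a basis for which $\|\cdot\|_\gamma$ is comparable to total variation.

### 4.1 Statement of the result

**Theorem 4.1 (Last-iterate convergence on every graph).** *Let Assumptions 1 and 3 hold, let $x^0$ be arbitrary, and put $V_*=\mathrm{TV}(x^*-x^0)$. There are $\alpha=O(\ln^6N)$ and an orthonormal basis of $\mathbb R^N$, computable in polynomial time from the weighted graph alone, with the following property. For $\tau\le\min\{b,T/K\}/(336L)$, MIPM run in this basis satisfies*

$$
\mathbb E[h(x^T)-h^*]\le\frac{20D_*^2}{\tau T}+\frac{460\,\tau\sigma_*^2}{b}+\frac{270\sqrt K}{T}\,\Phi_\delta(\alpha V_*).
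$$

*It uses $2bT$ stochastic gradients and at most $Q=2NT+m\lceil T/K\rceil$ proximal calls. Apart from the preprocessing and the minibatch gradients, it takes $O(dQ)$ arithmetic operations.*

Take $\tau$ to be the smaller of its upper limit and $(D_*/\sigma_*)\sqrt{b/T}$. The bound becomes

$$
O\Big(\frac{KLD_*^2}{T^2}+\frac{LD_*^2}{bT}+\frac{\sigma_*D_*}{\sqrt{bT}}+\frac{\sqrt K\,\Phi_\delta(\alpha V_*)}{T}\Big).\tag{4.1}
$$

The choice $K=2$, $b=1$ gives the rate in the abstract, at $O(m)$ calls per iteration. The graph then enters the rate only through $V_*$ and $\ln N$.

The choice $K=\lceil m/N\rceil+1$, with a suitable $b$, reaches error $\varepsilon$ after

$$
\widetilde O\Big(m+\sqrt{mN}\Big(\sqrt{\frac{LD_*^2}\varepsilon}+\frac{V_*}\varepsilon\Big)\Big)\ \text{ proximal calls}
$$

and $O(T+LD_*^2/\varepsilon+\sigma_*^2D_*^2/\varepsilon^2)$ stochastic gradients.

### 4.2 Proof setup

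Given an orthonormal basis $\psi_1,\dots,\psi_N$, write $x_i=x_i^0+\sum_k\psi_k(i)\theta_k$. In the variable $\theta$, problem (1.1) has the form (2.1), with

$$
a_{ek}=w_e\big(\psi_k(i)-\psi_k(j)\big),\qquad g_e(u)=\phi_e\big(x_i^0-x_j^0+u/w_e\big),\qquad\gamma_k=\mathrm{TV}(\psi_k).\tag{4.2}
$$

The change of variables is an isometry, so it preserves $L$, $D_*$ and $\sigma_*$.

We use a *Haar basis*. Start from the singletons and repeatedly merge two of the current sets until one set remains. Merging $A$ and $B$ contributes the vector

$$
\psi=\sqrt{\frac{|A||B|}{|A|+|B|}}\Big(\frac{1_A}{|A|}-\frac{1_B}{|B|}\Big).\tag{4.3}
$$

These $N-1$ vectors and the normalized constant vector are orthonormal.

**Lemma 4.2 (Change of basis).** *Every connected weighted graph has a Haar basis, computable in polynomial time, such that for all $d$ and all $x\in(\mathbb R^d)^N$,*

$$
\sum_k\mathrm{TV}(\psi_k)\,\Big\|\sum_i\psi_k(i)x_i\Big\|\le\alpha\,\mathrm{TV}(x),\qquad\alpha=O(\ln^6N).
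$$

This gives $\|\theta^*\|_\gamma\le\alpha V_*$, so Theorem 3.1 applies with the desired bound.

### 4.3 Corollaries for the network Lasso

For dense gradients, one iteration of RIPM or BlockProx takes order $Nd$ operations. The first corollary has the same cost per iteration.

**Corollary 4.3 (Network Lasso).** *Let Assumptions 1 and 3 hold with $g=\mathrm{TV}$, $x^0=0$ and $T\ge2$. Take $b=1$, $K=\min\{T,\lceil m/N\rceil+1\}$ and $\tau$ as in (4.1). Then MIPM uses at most $3NT$ proximal calls and $O(NdT)$ operations, and*

$$
\mathbb E[h(x^T)-h^*]=O\Big(\frac{LD_*^2}T+\frac{\sigma_*D_*}{\sqrt T}+\Phi_\delta\big(\alpha g(x^*)\big)\min\Big\{\frac1{\sqrt T},\frac{\sqrt{m/N}}T\Big\}\Big).
$$

If $f\ge0$, then $g(x^*)\le h^*\le f(0)$ however large the weights are. For $\ell_p$ penalties on the edges, the same bound holds with $g(x^*)$ multiplied by $d^{|1/p-1/2|}$.

**Corollary 4.4 (Relative accuracy).** *Let Assumption 3 hold with $g=\mathrm{TV}$. Let $f\ge0$ be $L$-smooth and $\mu$-strongly convex, with exact values and gradients available, and let $0<\varepsilon\le1$. Then $r$ successive runs of MIPM, each started at the previous output, produce a point $x$ with*

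$$
\mathbb E\,h(x)\le(1+\varepsilon)h^*+2^{-r}\big(h(x^0)-h^*\big).
$$

*Apart from evaluating $f$ and $\nabla f$, each run takes*
$$O\big(dm+d\sqrt{mN}\,(\sqrt{L/\mu}+\varepsilon^{-1}\ln^7N)\big)$$
*operations.*

Convex clustering and vector total variation denoising are the case $f(x)=\frac12\|x-a\|^2$, for which $L=\mu$.

### 4.4 Lower bounds

Call a coordinate of $\mathbb R^d$ *discovered* once it has been nonzero in an oracle answer. A possibly randomized method is *zero-respecting* if its queries, and all blocks of its output, vanish on undiscovered coordinates. Such a method may combine information across nodes freely. MIPM started at zero is zero-respecting.

**Theorem 4.5 (Optimality).** *For all integers $1\le q\le n$, there is a weighted graph with $N=n+2q$ and $m=(2n+1)q$ that has the following property. For every $Q\ge nq$, there are a dimension $d$ and an instance of (1.1), with $f=0$ and $x^0=0$, on which every zero-respecting method making at most $Q$ proximal calls outputs a point $x$ with*

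$$
h(x)-h^*\ge\frac{\sqrt{mN}\;V_*}{51\,Q}>0.
$$

For $f=0$ and $Q\ge m$, this matches Theorem 4.1 up to logarithms. The next result shows that a change of algorithm was necessary.

**Proposition 4.6 (RIPM and BlockProx).** *Run RIPM or BlockProx on (1.3) from zero, with exact gradients, uniformly sampled edges and any step sizes. Then $\mathbb E[h(x^T)-h^*]\ge N/128$ for all $T\le N(N-1)/4$. For this instance, $LD_*^2=5N/16$ and $V_*=N/16$.*

## 5 Conclusions and perspectives

With edgewise proximal access and variance controlled only at the solution, the last iterate can attain the same leading term $\sigma_*D_*/\sqrt T$ as in the unregularized problem, on every graph. The remaining cost is governed by the total variation of the solution, and its order is optimal among zero-respecting methods.

The result has limits. MIPM uses a global change of basis, so it is not a nearest-neighbor protocol, and our bounds count oracle calls and arithmetic rather than latency. The constants and logarithmic powers are large, and we have not tested the method numerically. The lower bound concerns worst-case graphs and penalties in high dimension, and we do not claim that the factor $K$ in the first term of (4.1) is necessary.

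Two directions are natural. One is a distributed implementation along the merge tree. The other is a version of Lemma 4.2 for hypergraphs or higher-order differences, to which Theorem 3.1 could then be applied.

## A Proofs for Section 3

We first collect estimates for the gradient noise, the kinetic energy, the Hamiltonian and the mass. We then prove Lemma 3.2 and Theorem 3.1.

### A.1 Technical lemmas

The first lemma is standard. Let $\operatorname{Var}(x)=\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2$.

**Lemma A.1 (Variance transfer).** *For all $x,x'$,*

$$
\begin{aligned}
\|\nabla f(x)-\nabla f(x')\|^2&\le2L\,\mathcal D_f(x',x),\\
\operatorname{Var}(x)&\le2\operatorname{Var}(x')+4L\,\mathcal D_f(x',x),\\
\operatorname{Var}(x)&\le2\sigma_*^2+4L\,(h(x)-h^*).
\end{aligned}
$$

*Proof.* Convexity and smoothness of each $f_\xi$ give
$$\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2\le2L\min\{\mathcal D_f(x',x),\mathcal D_f(x,x')\}.$$
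Jensen's and Young's inequalities yield the first two claims. For the third, take $x'=x^*$. Since $-\nabla f(x^*)$ is a subgradient of $h-f$ at $x^*$, we have $\mathcal D_f(x,x^*)\le h(x)-h^*$. ∎

**Lemma A.2 (Kinetic energy).** *Fix a block and omit its index. The function $H$ is convex, and for all $p,\tilde p,u\in\mathbb R^d$:*

- (a) $\gamma\|\nabla H(p)\|\le H(p)$ and $\|\nabla H(p)\|^2\le2\omega H(p)$.
- (b) $\mathcal D_H(p+u,p)\le\frac\omega2\|u\|^2$. If $\|u\|\le a\gamma$ with $0\le a\le1$, then also $\mathcal D_H(p+u,p)\le a^2H(p)$.
- (c) $H(p)\le2H(\tilde p)+2\mathcal D_H(\tilde p,p)$.
- (d) $\langle p,u\rangle-\frac12H(p)\le\gamma\|u\|\ln(1+4\gamma\|u\|/\beta)+\|u\|^2/\omega$.

*Proof.* The functions $\kappa,\kappa',\kappa''$ are nonnegative and nondecreasing. Integrate $(\kappa'^2)'=2\kappa'\kappa''$, using first $\gamma^2\kappa''\le\kappa$ and then the monotonicity of $\kappa''$. This gives

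$$
\gamma\kappa'\le\kappa,\qquad\kappa'^2\le2\kappa\kappa''.\tag{A.1}
$$

Since $\kappa''\le\omega$, part (a) follows.

(b) At $r=\|p\|$, the Hessian of $H$ has radial eigenvalue $\kappa''(r)$ and tangential eigenvalues $\kappa'(r)/r\in[0,\kappa''(r)]$. This proves convexity and the first bound. For the second we may assume $\gamma>0$. By (a), $H(p+\vartheta u)\le\exp(a\vartheta)H(p)$ for $\vartheta\in[0,1]$. Using $\kappa''\le\kappa/\gamma^2$ in Taylor's formula,

$$
\mathcal D_H(p+u,p)\le a^2H(p)\int_0^1(1-\vartheta)\exp(\vartheta)\,d\vartheta\le a^2H(p).
$$

(c) By (A.1), $\sqrt\kappa$ is convex and nondecreasing, so $\varphi=\sqrt H$ is convex. Hence

$$
\mathcal D_H(\tilde p,p)\ge\varphi(\tilde p)^2-\varphi(p)^2-2\varphi(p)\big(\varphi(\tilde p)-\varphi(p)\big)=\big(\varphi(\tilde p)-\varphi(p)\big)^2 .
$$

Young's inequality gives the claim.

(d) Put $a=\|u\|$ and $r_1=\gamma\ln(1+4\gamma a/\beta)$. If $\kappa''(r_1)<\omega$, then $\kappa'(r_1)=(\beta/\gamma)\sinh(r_1/\gamma)\ge2a$. Otherwise $\kappa'(r)\ge\omega(r-r_1)$ for all $r\ge r_1$. In both cases,

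$$
\sup_{r\ge0}\big\{ar-\tfrac12\kappa(r)\big\}\le\int_0^\infty\big(a-\tfrac12\kappa'(r)\big)_+\,dr\le ar_1+\frac{a^2}\omega.\qquad∎
$$

By Danskin's theorem applied to (3.1), with $y_e=y_e(z)$,

$$
\begin{aligned}
\partial_\lambda\Gamma&=f(x)-\langle\nabla f(x),x\rangle-\sum_eg_e^*(y_e),\\
\nabla_s\Gamma&=\nabla f(x)+A^\top y,\\
\nabla_{p_k}\Gamma&=\sum_e\pi_{ek}c(y_e)\,\nabla H_k(p_k).
\end{aligned}
$$

Let $F=(1,\nabla_p\Gamma,-\nabla_s\Gamma)$ be the associated vector field.

**Lemma A.3 (Hamiltonian identities).** *For all states $z,z'$, we have $\langle\nabla\mathcal E(z),F(z)\rangle\le0$. Moreover, with $y_e'=y_e(z')$,*

$$
\mathcal D_\Gamma(z',z)=\lambda'\mathcal D_f(x',x)+\sum_e\big[\ell_e(z',y_e')-\ell_e(z',y_e)\big]+\sum_{e,k}\pi_{ek}c(y_e)\,\mathcal D_{H_k}(p_k',p_k).\tag{A.2}
$$

*In particular,*

$$
\mathcal D_\Gamma(z',z)\ge\lambda'\mathcal D_f(x',x)+\frac12\sum_{e,k}\pi_{ek}H_k(p_k')\|y_e'-y_e\|^2+\frac12\sum_k\mathcal D_{H_k}(p_k',p_k).\tag{A.3}
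$$

*Proof.* In the inner product, the terms $\pm\langle\nabla_s\Gamma,\nabla_p\Gamma\rangle$ cancel. What remains is

$$
f(x)+\langle\nabla f(x),x^*-x\rangle+\sum_e\big[\langle y_e,A_ex^*\rangle-g_e^*(y_e)\big]-h^*.
$$

This is nonpositive by convexity of $f$ and the Fenchel–Young inequality.

The Bregman divergence of $\lambda f(s/\lambda)$ is $\lambda'\mathcal D_f(x',x)$. For the term $e$ of (3.1), add and subtract $\ell_e(z',y_e)$. The function $\ell_e(\cdot,y_e)$ is affine in $(\lambda,s)$, and its divergence is $c(y_e)\sum_k\pi_{ek}\mathcal D_{H_k}(p_k',p_k)$. This proves (A.2). Strong concavity of $\ell_e(z',\cdot)$ and $c\ge1/2$ give (A.3). ∎

**Lemma A.4 (Bounds on the mass).** *The sequence $\lambda^t$ is deterministic and increasing, and $\lambda^t\ge\eta(t+1)^2/(7T)$. Under the condition on $\tau$ in Theorem 3.1,*

$$
\frac{L\omega\eta_t^2}{\lambda^t}\le\frac{7L\tau}T\le\frac1{48}\min\Big\{\frac1K,\frac bT\Big\}.\tag{A.4}
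$$

*Proof.* Within an epoch, $\lambda^{t+1}-\tilde\lambda=(1-\frac1K)(\lambda^t-\tilde\lambda)+\eta_t$. Suppose that the snapshot is $j\le K-1$ steps old. Since $\eta_t$ is increasing, $\lambda^t-\tilde\lambda\le K\eta_t\big(1-(1-\frac1K)^j\big)$. Thus

$$
\lambda^{t+1}-\lambda^t=\eta_t-\frac{\lambda^t-\tilde\lambda}K\ge\Big(1-\frac1K\Big)^{K-1}\eta_t\ge\frac{\eta_t}3 .
$$

Summing gives $\lambda^t\ge\frac\eta T\big(1+\frac{t(t+1)}6\big)\ge\frac{\eta(t+1)^2}{7T}$. Substituting $\omega=\tau/\eta$ gives (A.4). ∎

### A.2 Proof of Lemma 3.2

The vectors $y_e$ are bounded, each $\nabla H_k$ is Lipschitz, and $\operatorname{Var}$ grows at most quadratically. By induction all states are square integrable, so the expectations below are finite.

Let $z=(\lambda,s,p)$ be the predicted state and $z^+=z^{t+1}$. Let $\mathbb E'$ denote expectation over the samples of the correction step. Abbreviate

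$$
H_k=H_k(p_k),\qquad u=v-v^t,\qquad r_k=\|y_{e_k}-\tilde y_{e_k}\|\le2,\qquad S=\sum_kH_kr_k^2 .
$$

**Step 1: the first-order terms.** Adding the prediction and the expected correction gives

$$
\mathbb E'z^+=\big(1-\tfrac1K\big)z^t+\tfrac1K\tilde z+\eta_tF(z).
$$

Expand $\mathcal E(z^+)$, $\mathcal E(z^t)$ and $\mathcal E(\tilde z)$ around $z$. Since $\mathcal D_{\mathcal E}=\mathcal D_\Gamma$ and $\langle\nabla\mathcal E(z),F(z)\rangle\le0$,

$$
\mathbb E'\mathcal E(z^+)\le\big(1-\tfrac1K\big)\big[\mathcal E(z^t)-\mathcal D_\Gamma(z^t,z)\big]+\tfrac1K\big[\mathcal E(\tilde z)-\mathcal D_\Gamma(\tilde z,z)\big]+\mathbb E'\mathcal D_\Gamma(z^+,z).\tag{A.5}
$$

**Step 2: the second-order term.** We claim that, for every outcome of the samples,

$$
\mathcal D_\Gamma(z^+,z)\le\eta_t^2\Big(6+\frac{L\omega}\lambda\Big)S+3\omega\eta_t^2\|u\|^2.\tag{A.6}
$$

Write $z^+-z=(0,\Delta s,\Delta p)$. Because $c$ is $1$-Lipschitz on the unit ball,

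$$
\|\Delta s_k\|\le\eta_tr_k\|\nabla H_k\|,\qquad \Delta p_k=\zeta_k-\eta_tu_k\quad\text{with }\|\zeta_k\|\le\eta_t\gamma_kr_k .
$$

Apply (A.2) with $z'=z^+$. By smoothness of $f$ and Lemma A.2(a), its first term satisfies

$$
\lambda\,\mathcal D_f(x^+,x)\le\frac L{2\lambda}\|\Delta s\|^2\le\frac{L\omega\eta_t^2}\lambda S.\tag{A.7}
$$

Put $q_e=\|y_e^+-y_e\|$ and $d_k^+=\mathcal D_{H_k}(p_k^+,p_k)$. Since $y_e$ maximizes the $\rho_e(p)$-strongly concave function $\ell_e(z,\cdot)$,

$$
\begin{aligned}
\ell_e(z^+,y_e^+)-\ell_e(z^+,y_e)\le{}&-\tfrac12\rho_e(p)q_e^2+\langle y_e^+-y_e,A_e\Delta s\rangle\\
&+\big(c(y_e^+)-c(y_e)\big)\sum_k\pi_{ek}\big(\langle\nabla H_k,\Delta p_k\rangle+d_k^+\big).
\end{aligned}
$$

Sum over $e$ and add the third term of (A.2). The total coefficient of $d_k^+$ is then $\sum_e\pi_{ek}c(y_e^+)\le1$. Using $|a_{ek}|=\gamma_k\pi_{ek}$, we see that the second and third terms of (A.2) sum to at most

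$$
\sum_{e,k}\pi_{ek}\Big[-\tfrac12H_kq_e^2+q_e\big(\gamma_k\|\Delta s_k\|+\|\nabla H_k\|\,\|\Delta p_k\|\big)\Big]+\sum_kd_k^+ .
$$

By Lemma A.2(a), the factor multiplying $q_e$ is at most $2\eta_tH_kr_k+\eta_t\sqrt{2\omega H_k}\,\|u_k\|$. Maximizing over $q_e$ bounds the square bracket by

$$
\tfrac12\eta_t^2\big(2\sqrt{H_k}\,r_k+\sqrt{2\omega}\,\|u_k\|\big)^2\le\eta_t^2\big(4H_kr_k^2+2\omega\|u_k\|^2\big).\tag{A.8}
$$

Finally, $2\eta_tr_k\le1$. Convexity of $\mathcal D_{H_k}(\cdot,p_k)$ and Lemma A.2(b) give

$$
\begin{aligned}
d_k^+&\le\tfrac12\mathcal D_{H_k}(p_k+2\zeta_k,p_k)+\tfrac12\mathcal D_{H_k}(p_k-2\eta_tu_k,p_k)\\
&\le\eta_t^2\big(2H_kr_k^2+\omega\|u_k\|^2\big).
\end{aligned}\tag{A.9}
$$

Since $\sum_e\pi_{ek}=1$, the bounds (A.7)–(A.9) add up to (A.6).

**Step 3: absorbing the noise of the sampled terms.** Lemma A.2(c) and $r_k\le2$ give
$$H_kr_k^2\le2H_k(\tilde p_k)r_k^2+8\mathcal D_{H_k}(\tilde p_k,p_k).$$
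Also $\mathbb E'r_k^2=\sum_e\pi_{ek}\|\tilde y_e-y_e\|^2$. Hence (A.3) yields $\mathbb E'S\le16\,\mathcal D_\Gamma(\tilde z,z)$. By (A.4), $\lambda\ge\lambda^t$ and $\eta_t\le\eta$,

$$
\eta_t^2\Big(6+\frac{L\omega}\lambda\Big)\mathbb E'S\le\Big(\frac{96}{196}+\frac13\Big)\frac{\mathcal D_\Gamma(\tilde z,z)}K\le\frac{\mathcal D_\Gamma(\tilde z,z)}K .
$$

This is cancelled by the corresponding negative term in (A.5).

**Step 4: absorbing the gradient noise.** We have $\mathbb E'\|u\|^2=\|\nabla f(x)-v^t\|^2+\operatorname{Var}(x)/b$. Insert $\nabla f(x^t)$ in the first term, take total expectation, and apply Lemma A.1:

$$
\begin{aligned}
\mathbb E\|u\|^2&\le8L\,\mathbb E\mathcal D_f(x^t,x)+\frac4b\,\mathbb E\operatorname{Var}(x^t)\\
&\le8L\,\mathbb E\mathcal D_f(x^t,x)+\frac{16L}b\,\mathbb E[h(x^t)-h^*]+\frac{8\sigma_*^2}b.
\end{aligned}
$$

Multiply by $3\omega\eta_t^2$. Using (A.4), (A.3), (3.2) and $\omega\eta_t^2\le\tau\eta$, we obtain

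$$
3\omega\eta_t^2\,\mathbb E\|u\|^2\le\frac12\,\mathbb E\mathcal D_\Gamma(z^t,z)+\frac1T\,\mathbb E\,\mathcal E(z^t)+\frac{24\tau\eta\sigma_*^2}b .
$$

The first term is absorbed in (A.5) because $1-1/K\ge1/2$. This proves the lemma. ∎

### A.3 Proof of Theorem 3.1

Let $M_t=\max_{t'\le t}\mathbb E\,\mathcal E(z^{t'})$. Snapshots are taken at deterministic times, so Lemma 3.2 gives $M_{t+1}\le(1+\frac1T)M_t+24\tau\eta\sigma_*^2/b$. Since $(1+1/T)^T\le2.72$ and $\lambda^T\ge\eta T/7$, inequality (3.2) yields

$$
\mathbb E[h(x^T)-h^*]\le\frac{19.04}{\eta T}\,\mathcal E(z^0)+\frac{460\,\tau\sigma_*^2}b.\tag{A.10}
$$

It remains to bound $\mathcal E(z^0)$. Put $W=\|x^*\|_\gamma$, so that $\sum_e\|A_ex^*\|\le W$. Optimality gives $-\nabla f(x^*)=A^\top y^*$ with all $\|y_e^*\|\le1$. Smoothness of $f$ and the Lipschitz property of the $g_e$ then give
$$h(0)-h^*\le\tfrac L2D_*^2+2W.$$
Next, $\Gamma(z^0)\le\lambda^0h(0)+\delta$. Finally, Lemma A.2(d) gives
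$$R\le W\ln(1+4NW/\delta)+\eta D_*^2/\tau.$$
Since $\lambda^0=\eta/T\le1/2$ and $L/T\le1/(672\tau)$, these estimates combine to

$$
\mathcal E(z^0)\le1.001\,\frac{\eta D_*^2}\tau+\Phi_\delta(W).
$$

Substituting this in (A.10), with $1/\eta=14\sqrt K$, proves the bound. A snapshot takes $m$ proximal calls and a correction takes at most $2N$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $\mathcal V$ be the set of nodes and $\operatorname{cut}(S)=\mathrm{TV}(1_S)$. We use the following published result.

**Theorem B.1 (Räcke, 2002; polynomial time by Harrelson et al., 2003).** *Every connected weighted graph has a laminar family $\mathcal L$, containing $\mathcal V$ and all singletons, with the following property for some $\alpha_0=O(\ln^3N)$. If $\chi\in\mathbb R^N$ satisfies $|\langle\chi,1_S\rangle|\le\operatorname{cut}(S)$ for all $S\in\mathcal L$, then $\chi$ is the divergence of a flow of magnitude at most $\alpha_0w_e$ on each edge $e$. The family can be computed in polynomial time.*

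For such $\chi$, summation by parts gives $\langle\chi,x\rangle\le\alpha_0\mathrm{TV}(x)$ for all $x\in\mathbb R^N$. Enlarging $\mathcal L$ preserves the property, so we may assume that $\mathcal L$ is a binary tree. Put $\Lambda=1+\ln N$.

**Lemma B.2.** *There is a Haar basis, computable in polynomial time from the graph and $\mathcal L$, such that*
$$\sum_k\mathrm{TV}(\psi_k)\,|\langle\psi_k,1_S\rangle|\le252\Lambda^3\operatorname{cut}(S)\qquad\text{for all }S\in\mathcal L.$$

This implies Lemma 4.2. For $d=1$, apply Theorem B.1 to

$$
\chi=\frac1{252\Lambda^3}\sum_k\operatorname{sign}(\langle\psi_k,x\rangle)\,\mathrm{TV}(\psi_k)\,\psi_k .
$$

This gives the claim with $\alpha=252\Lambda^3\alpha_0$. For general $d$, apply the scalar inequality to $(\langle x_i,u\rangle)_i$ and average over a standard Gaussian vector $u$.

*Proof of Lemma B.2.* **Step 1: levels.** Working upward from the leaves, we assign to each $U\in\mathcal L$ a threshold $\vartheta_U$ and a level function $\ell_U$ on $U$.

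For a singleton $U$, let $\ell_U^-=\infty$. Otherwise, let $\ell_U^-$ agree on each child of $U$ with that child's level function. For $U\neq\mathcal V$, let $\vartheta_U$ be the smallest $\vartheta\in\{2^j:j\in\mathbb Z\}$ such that

$$
\vartheta\cdot\big|\{v\in U:\ell_U^-(v)>\vartheta\}\big|\ge\operatorname{cut}(U),
$$

with $\vartheta_U=\infty$ if there is none. Put $\vartheta_{\mathcal V}=0$. Define

$$
\ell_U=\min\{\ell_U^-,\vartheta_U\},\qquad C_U=\{v\in U:\ell_U^-(v)>\vartheta_U\}.
$$

Singletons have finite thresholds, so all levels are finite. We claim that

$$
\sum_{v\in U}\ell_U(v)\le2\Lambda\operatorname{cut}(U),\qquad\text{and}\qquad\operatorname{cut}(C_U)\le3\Lambda\,\vartheta_U|C_U|\quad\text{if }\vartheta_U<\infty.\tag{B.1}
$$

Both statements are trivial for $U=\mathcal V$, so let $U\ne\mathcal V$.

Suppose that the $r$-th largest value of $\ell_U$ is $2^j$. Then $2^{j-1}<\vartheta_U$, and at least $r$ nodes have $\ell_U^->2^{j-1}$. Minimality of $\vartheta_U$ gives $2^j<2\operatorname{cut}(U)/r$. Summing over $r$ proves the first claim.

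For the second claim, note that $U\setminus C_U$ is the disjoint union of the maximal sets $S\in\mathcal L$ with $S\subsetneq U$ and $\vartheta_S\le\vartheta_U$. On such a set $\ell_U=\ell_S$, so
$$\operatorname{cut}(S)\le\vartheta_S|C_S|\le\sum_{v\in S}\ell_U(v).$$
The triangle inequality for TV and the first claim now give
$$\operatorname{cut}(C_U)\le(1+2\Lambda)\operatorname{cut}(U)\le3\Lambda\vartheta_U|C_U|.$$

**Step 2: merges.** We process the nonsingleton sets $U$ upward. After $U$ has been processed, the current sets inside $U$ will be the level sets of $\ell_U$. At $U$ we perform the following merges, skipping any that involve an empty set.

1. Merge the level sets of the two children that have equal levels.
2. Let $Q_1,\dots,Q_r$ be the resulting sets whose levels $l_a$ exceed $\vartheta_U$. Order them so that $n_a:=l_a|Q_a|$ is nondecreasing, and put $R_a=Q_a\cup\dots\cup Q_r$. Merge $Q_a$ with $R_{a+1}$ for $a=r-1,\dots,1$. The result is $R_1=C_U$, which receives the level $\vartheta_U$.
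3. Merge $C_U$ with the existing set of level $\vartheta_U$.

At the root one set remains, so these merges define a Haar basis. Put $\nu=3\Lambda$. By (B.1), subadditivity of the cut and induction, every set $P$ that has been given a level $l$ satisfies

$$
\operatorname{cut}(P)\le\nu\,l\,|P|.\tag{B.2}
$$

**Step 3: loads.** Fix $S\in\mathcal L$. The constant vector has zero total variation. A vector created at a set $U$ that is contained in $S$, or disjoint from $S$, is orthogonal to $1_S$. So only merges at strict ancestors of $S$ matter.

Call $\mathrm{TV}(\psi)|\psi(v)|$ the *load* of $\psi$ on the node $v$. By (B.1), it suffices to show that these merges put total load at most $42\nu\Lambda\,\ell_S(v)$ on each $v\in S$.

If $\psi$ merges $A\ni v$ with $B$, and $n=|A|+|B|$, then by (4.3) its load is at most

$$
\frac{|B|}n\Big(\frac{\operatorname{cut}(A)}{|A|}+\frac{\operatorname{cut}(B)}{|B|}\Big)=\operatorname{cut}(A)\Big(\frac1{|A|}-\frac1n\Big)+\frac{\operatorname{cut}(B)}n.\tag{B.3}
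$$

In a merge of type 1 or 3, both sets have the same level, which is at most $\ell_S(v)$. By (B.2), the load is at most
$$2\nu\ell_S(v)\,|B|/n\le2\nu\ell_S(v)\ln(n/|A|).$$
The sets containing $v$ are nested, so these loads sum to at most $2\nu\Lambda\ell_S(v)$.

Now consider the merges of type 2 at one ancestor $U$, and suppose that $v\in Q_i$. Put $M=n_1+\dots+n_i$. The levels $l_1,\dots,l_i$ are distinct powers of two that do not exceed $n_i$. Also $n_a\le\min\{n_i,Nl_a\}$ for $a\le i$. Hence

$$
M\le n_i\sum_{j\ge0}\min\{1,N2^{-j}\}\le3\Lambda n_i .
$$

For $a\le i$, we have $R_{a+1}=C_U\setminus(Q_1\cup\dots\cup Q_a)$. Moreover $\vartheta_U|Q_{a'}|\le n_{a'}$ for every $a'$. So (B.1) and (B.2) give

$$
\operatorname{cut}(R_{a+1})\le\nu\big(\vartheta_U|C_U|+M\big)\le\nu\big(\vartheta_U|R_{a+1}|+2M\big).
$$

For $a<i$, apply (B.3) with $A=R_{a+1}$ and $B=Q_a$. The load is at most

$$
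\frac{2\nu n_a}{|R_i|}+2\nu M\Big(\frac1{|R_{a+1}|}-\frac1{|R_a|}\Big),
$$

and these bounds sum to at most $4\nu M/|R_i|$. If $i<r$, the merge of $Q_i$ with $R_{i+1}$ adds at most $\nu(l_i+\vartheta_U+2M/|R_i|)$. The total load of type 2 at $U$ is therefore at most

$$
\nu\big(2l_i+6M/|Q_i|\big)\le20\nu\Lambda\,l_i .
$$

Whenever $v\in C_U$, its level drops from $l_i$ to at most $l_i/2$. Summing a geometric series over the ancestors bounds all loads of type 2 by $40\nu\Lambda\ell_S(v)$. Together with types 1 and 3, this gives $42\nu\Lambda\ell_S(v)$. ∎

### B.2 Proof of Theorem 4.1

Use the basis of Lemma 4.2 in (4.2). Each $g_e$ is $1$-Lipschitz, and a proximal call for $g_e$ reduces to one for $\phi_e$ by shifting and scaling. No row of $(a_{ek})$ vanishes, because the basis spans $\mathbb R^N$. Thus Assumption 2 holds. Since $\|\theta^*\|_\gamma\le\alpha V_*$ and $\Phi_\delta$ is increasing, Theorem 3.1 gives the error bound and the oracle counts.

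It remains to count arithmetic. The Haar transform and its inverse take $O(Nd)$ operations along the merge tree. After one inverse transform, each $A_e\theta$ is a scaled difference of two node vectors.

To evaluate $\rho_e$, consider the tree edge from merge $k$ to one of its two parts. Give it length $|\psi_k(v)|H_k(p_k)/\gamma_k$, where $v$ is any node of that part. For $e=(i,j)$, the number $\rho_e$ is then $w_e$ times the tree distance between the leaves $i$ and $j$. For $e=1$ we add the kinetic energy of the constant block.

Lowest common ancestors can be precomputed. One pass over the tree then makes each $\rho_e$ available in $O(1)$ operations. Precomputed alias tables give each sample $e_k$ in $O(1)$ operations. So an iteration costs $O(Nd)$ and a snapshot costs $O(md)$. ∎

### B.3 Proofs for Section 4.3

*Proof of Corollary 4.3.* Here $V_*=g(x^*)$, $K\le T$ and $K=O(m/N)$, so the bound follows from (4.1).

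The proximal operator of a norm fixes zero. Hence the first snapshot has $\tilde y=0$ and $\tilde c_k=1$, and it needs no calls. If $K=T$, there are no further snapshots. Otherwise they take at most $mT/K\le NT$ calls in total. ∎

*Proof of Corollary 4.4.* Consider one run, started at a point $x^0$ with gap $\Delta$. If $h(x^0)=0$, the point is optimal and we stop. Otherwise set

$$
\delta=h(x^0),\qquad b=\infty,\qquad K=\lceil m/N\rceil+1,\qquad\tau=\frac T{336KL}.
$$

Strong convexity gives $D_*^2\le2\Delta/\mu$. Since $f\ge0$, we have $V_*\le\mathrm{TV}(x^0)+\mathrm{TV}(x^*)\le2h(x^0)$. Therefore $\Phi_\delta(\alpha V_*)\le\alpha'h(x^0)$, where
$$\alpha'=1+2\alpha\big(1+\ln(1+8\alpha N)\big)=O(\ln^7N).$$

Take $T=\big\lceil\sqrt K\,(232\sqrt{L/\mu}+1080\alpha'/\varepsilon)\big\rceil$. By Theorem 4.1, the expected gap after the run is at most

$$
\frac\Delta4+\frac\varepsilon4(\Delta+h^*)\le\frac\Delta2+\frac\varepsilon4h^* .
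$$

Iterating this conditional estimate proves the error bound. Each run costs $O(d(m+NT))$ operations. ∎

### B.4 Proofs for Section 4.4

*Proof of Theorem 4.5.* We place on a graph many copies of the two-function chain used by Woodworth and Srebro (2016).

Take $n$ left nodes $i$ and $q$ pairs of right nodes $j',j''$. Join every left node to every right node with weight $1$. Join $j'$ to $j''$ with weight $n$.

Put $k=\lceil2Q/(nq)\rceil$, so that $2\le k\le3Q/(nq)$. Let $d=nqk$, and split $\mathbb R^d$ into one group of $k$ coordinates for each pair $(i,j)$. For $u\in\mathbb R^k$, with the convention $u_0=1$, define

$$
\varphi_{\rm odd}(u)=\Big(\frac12\sum_{l\text{ odd}}(u_l-u_{l-1})^2\Big)^{1/2},\qquad \varphi_{\rm even}(u)=\Big(\frac12\sum_{l\text{ even}}(u_l-u_{l-1})^2\Big)^{1/2},
$$

where $1\le l\le k$. Both functions are convex and $1$-Lipschitz.

The penalty on $(i,j')$ is $\varphi_{\rm odd}$ applied to group $(i,j)$. The penalty on $(i,j'')$ is $\varphi_{\rm even}$ applied to the same group. The penalty on $(j',j'')$ is $n\|\cdot\|$.

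Let $x^*$ vanish on the right nodes. Let $x_i^*$ equal one on the groups $(i,\cdot)$ and zero elsewhere. Then $h(x^*)=0=h^*$ and $V_*=2nq\sqrt{qk}$.

A call on $(j',j'')$ discovers nothing. A call on $(i,j')$ or $(i,j'')$ changes only group $(i,j)$. Suppose that the query vanishes beyond coordinate $r$ of this group. Then the answer vanishes beyond coordinate $r+1$. Indeed, zeroing any coupled pair or uncoupled coordinate that lies entirely beyond $r$ does not increase the proximal objective, and the minimizer is unique.

Discovering the last coordinate of a group therefore takes at least $k$ calls on its two edges. Since $Q\le nqk/2$, at least $nq/2$ groups still have an undiscovered last coordinate.

Let $x$ be the output, and let $u^{ij}$ be group $(i,j)$ of $x_i-x_{j'}$. Replacing $x_{j''}$ by $x_{j'}$ changes each of the $n$ penalties on the edges $(i,j'')$ by at most $\|x_{j'}-x_{j''}\|$. The penalty on $(j',j'')$ pays for these changes, so

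$$
h(x)\ge\sum_{i,j}(\varphi_{\rm odd}+\varphi_{\rm even})(u^{ij}).
$$

If $u_k^{ij}=0$, the $k$ consecutive differences sum to $-1$. By the Cauchy–Schwarz inequality, the corresponding summand is then at least $1/\sqrt{2k}$. Using $\sqrt{mN}\le3n\sqrt q$, we conclude that

$$
h(x)\ge\frac{nq}{2\sqrt{2k}}=\frac{V_*}{4k\sqrt{2q}}\ge\frac{n\sqrt q\;V_*}{12\sqrt2\,Q}\ge\frac{\sqrt{mN}\;V_*}{51\,Q}.\qquad∎
$$

*Proof of Proposition 4.6.* Let $x^*$ equal $1/4$ on the left half and $3/4$ on the right half. The partial sums of $\nabla f(x^*)$ are $\min\{i,N-i\}/4$. They lie in $[0,N/8]$, equal $N/8$ at the jump, and vanish at $i=N$. These are the optimality conditions for (1.3). The values of $LD_*^2$ and $V_*$ follow.

Both methods alternate a gradient step with proximal steps on sampled edges. Suppose that nodes $1,\dots,P$ are zero, where $P\le N/2$. The gradient step keeps them at zero, and so does a proximal step on an edge between two of them. Only node $P$ can become nonzero, and only if it is updated with the edge $(P,P+1)$. In either method this has probability $1/(N-1)$ per iteration.

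After $T\le N(N-1)/4$ iterations, the expected number of left nodes still at zero is thus at least $N/4$. Since $h$ is $1$-strongly convex,

$$
\mathbb E[h(x^T)-h^*]\ge\frac12\,\mathbb E\|x^T-x^*\|^2\ge\frac12\cdot\frac1{16}\cdot\frac N4=\frac N{128}.\qquad∎
$$
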